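# Does Data Augmentation Force Margin in Neural Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Training on noisy copies of the data controls a model on average, whereas margin is a worst-case property. Rajput et al. (2019) showed that noise augmentation nevertheless forces margin on linear classifiers, and on classifiers assumed to be constant on small convex hulls. We prove such a guarantee for neural networks. Polynomially many Gaussian perturbations force margin on *every* interpolating two-layer network of bounded width and norm. This holds for any Lipschitz activation and needs no smoothing at test time. For ReLU networks, the forced margin is a $1-\epsilon$ fraction of any radius at which robust training can reach zero loss. The results extend to sums of arbitrarily deep branches that each read $q$ linear features. There, the cost of forcing margin $\rho$ at norm $B$ grows between $(B\rho)^q$ and $(B\rho)^{q+2}$, up to logarithms. The guarantee fails for the hinge loss, for unbounded width, and for general networks of depth three. For deep polynomial networks, noise of several scales forces inverse-polynomial margin on every separable data set, with no bound on the weights.

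## 1 Introduction

Adding random noise to training inputs is one of the simplest ways to seek a robust model. It needs no attack algorithm and no change to the optimizer. It is not clear, however, why it should protect against a worst-case perturbation. In $d$ dimensions, Gaussian noise of variance $\sigma^2$ per coordinate has length about $\sigma\sqrt d$. The ball one hopes to protect has radius about $\sigma$, and it typically contains no augmented point at all.

Rajput et al. (2019) proposed to measure augmentation by the margin that it forces on the *worst* empirical risk minimizer (ERM). They proved that polynomially many random perturbations force every linear separator to have a constant fraction of the maximum margin. The reason is convexity: the convex hull of the perturbations contains a ball. Their nonlinear results assume that the classifier respects such hulls.

Their motivation was neural networks, where margin is hard to enforce directly. Networks need not respect convex hulls, so the question remained open for them. We answer it with an argument based on rank.

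### 1.1 Contributions

Let $\mathcal F$ be a class of real-valued networks, and consider the problem

$$\min_{f\in\mathcal F}\sum_{(z,y)\in S^{\rm aug}}\ell(f(z),y)$$

on an augmented data set $S^{\rm aug}$ with labels $\pm1$. Unless stated otherwise, $\ell\ge0$ vanishes exactly when $f(z)=y$, as the squared loss does. Cross-entropy with label smoothing also has this form, after rescaling $f$ and subtracting a constant. We assume nothing about which minimizer is returned.

> *Can polynomially many random perturbations make every interpolating network robust?*

**Margin from Gaussian noise.** For two-layer networks of width $m$ and norm $B$, we show that $\tilde O(md(1+B\sigma)^3)$ perturbations per point force margin $\sigma$ on every interpolant (Theorem 3). The norm bound alone guarantees only $1/B$. Polynomially many perturbations force nearly the full radius available to robust training (Theorem 4). On linearly separable data, this is nearly the maximum linear margin. We also bound the adversarial test error when each example receives one noisy copy (Theorem 5).

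**The cost of depth.** These results hold for sums of deep branches that each read $q$ linear features. The exponent of $B$ in the number of augmented points lies between $q$ and $q+2$, and the lower bound applies to arbitrary augmentation methods. We also show that the width bound and the condition on the loss are needed (Theorem 1).

**Unconstrained weights.** For polynomial networks of any depth, a mixture of Gaussian scales forces margin without any norm bound (Theorem 6).

### 1.2 Related Work

The closest work is Rajput et al. (2019), whose framework we adopt. Charles et al. (2019) study adaptive augmentation in that framework, again for linear classifiers. Bishop (1995) relates small input noise to Tikhonov regularization. Ford et al. (2019) explain how errors under Gaussian noise produce adversarial examples. We study the reverse implication.

Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) turns accuracy under noise into a certificate for a different classifier, which votes over noisy inputs at test time. Our guarantees concern the trained network itself. Vardi et al. (2022) and Frei et al. (2023) show that gradient flow on clean data can select non-robust two-layer networks even when robust ones exist.

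Several results limit the passage from average to uniform accuracy. Berner et al. (2023) prove exponential lower bounds for uniformly learning ReLU networks of depth at least three, and Theorem 1(a) adapts their bump argument. Dong and Ma (2023) rule out uniform recovery on the sphere from polynomially many samples for norm-bounded networks of infinite width. Theorem 1(c) is in the same spirit.

We use the inequality between trace and rank in the manner of Codenotti et al. (2000) and Alon (2003). One-dimensional relatives of Lemma 1 are known for Fourier-sparse functions (Chen et al., 2016; Erdélyi et al., 2020). Section 4 borrows the random self-reduction of polynomials along lines (Beaver and Feigenbaum, 1990; Lipton, 1991).

## 2 Margin of Interpolating Networks

Write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(x,\rho)$ for a closed ball, and $G$ for a standard Gaussian vector in $\mathbb R^d$. The letter $C$ denotes a universal constant that may change between occurrences. The notation $\tilde O$ hides logarithmic factors, with $q$ fixed.

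The true data set is $S=\{(x_i,y_i)\}_{i=1}^n\subseteq\mathbb R^d\times\{\pm1\}$. The artificial set is $S'$, and $S^{\rm aug}=S\cup S'$. A function *interpolates* a set if $f(z)=y$ for each of its elements $(z,y)$.

**Networks.** We use one family that covers both shallow and deep architectures.

**Definition 1.** For $1\le q\le d$, the class $\mathcal N(m,q,B)$ consists of all functions

$$f(z)=\sum_{l=1}^m g_l(W_lz),\qquad \sum_{l=1}^m\operatorname{Lip}(g_l)\le B,$$

where $W_l\in\mathbb R^{q\times d}$ has orthonormal rows and $g_l:\mathbb R^q\to\mathbb R$ is Lipschitz. We call the summands *branches*, $m$ the *width*, and $B$ the *norm*.

A two-layer network $c+\sum_la_l\phi(\langle w_l,z\rangle+b_l)$ with a $1$-Lipschitz activation has $q=1$ and norm $\sum_l|a_l|\|w_l\|$. This is the quantity that weight decay controls. The biases are unrestricted. Larger $q$ allows maxout units and subnetworks of any depth whose first layer has $q$ units.

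In Section 3, $\mathcal F$ is any subset of $\mathcal N(m,q,B)$. We set $V=1$ if $q=1$. Otherwise $V\ge1$ is an upper bound on the pseudo-dimension of $\mathcal F$. For ReLU architectures, one can take $V$ to be the number of parameters times the depth, up to a logarithm (Bartlett et al., 2019).

**Margin.** The classifier is $\operatorname{sign}f$. Its margin $\gamma_f(S)$ is the minimum over $i$ of the distance from $x_i$ to $\{z:y_if(z)\le0\}$.

**Definition 2.** The worst-case margin is

$$\alpha_{\mathcal F}(S,S')=\inf\{\gamma_f(S): f\in\mathcal F\text{ interpolates }S^{\rm aug}\},$$

with value $-\infty$ when there is no interpolant.

Members of $\mathcal N(m,q,B)$ are $B$-Lipschitz, so interpolants have margin at least $1/B$. This bound deteriorates as the class becomes more expressive.

**Question.** How large must $S'$ be for $\alpha_{\mathcal F}(S,S')$ to reflect the geometry of $S$ instead of the budget $B$?

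## 3 Norm-Bounded Networks

### 3.1 How Many Augmented Points Are Needed?

We begin with what augmentation cannot do. The set $S'$ below is arbitrary. It may be chosen with full knowledge of the data, or by adversarial training.

**Theorem 1.** *Let $|S^{\rm aug}|=M$ and $(x,y)\in S$. Suppose $f_0\in\mathcal N(m,q,B)$ interpolates $S^{\rm aug}$ and is constant on $\mathcal B(x,\rho)$. In each case below, there is a network $f$ of the stated kind with $\gamma_f(S)\le\rho$.*

*(a) An interpolant in $\mathcal N(m+1,\,q,\,B+2\sqrt q\,M^{1/q}/\rho)$. Its one new branch is a ReLU network with hidden layers of sizes $2q$ and $1$.*

*(b) If $q=1$ and $k:=\lceil\log_2 2M\rceil\le d$: a network in $\mathcal N(m+k,\,1,\,3B+64\sqrt k/\rho)$ with zero hinge loss on $S^{\rm aug}$.*

*(c) If $q=1$, the points of $S^{\rm aug}$ are at least $\Delta$ apart with $0<\Delta\le\rho/2$, and $L:=2\log(2Md\rho/\Delta)\le d/16$: an interpolant in $\mathcal N(m+M+3,\,1,\,B+50L/\rho)$.*

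Suppose a class has room for one more branch of norm $B/2$. By (a), forcing a margin above $\rho$ then takes more than $(B\rho/(4\sqrt q))^q$ points.

A general network of depth three can use $q=\lceil\log M\rceil$, provided $d$ is at least this large. An extra norm of $O(\sqrt{\log M}/\rho)$ then defeats the augmentation. Parts (b) and (c) show a similar failure at depth two when the loss is one-sided, or when the width exceeds the number of points.

### 3.2 Gaussian Perturbations

We now take

$$S'=\{(x_i+\sigma G_{ij},\,y_i)\}_{i\in[n],\,j\in[N]},\tag{3.1}$$

where the $G_{ij}$ are independent standard Gaussian vectors.

**From average to worst case.** Our argument rests on the following inequality. It involves neither the dimension nor the sizes of the frequencies and coefficients.

**Lemma 1.** *Let $P(z)=\sum_{k=1}^Kc_ke^{\mathrm i\langle\omega_k,z\rangle}$, with $c_k\in\mathbb C$ and $\omega_k\in\mathbb R^d$. For every $u\in\mathbb R^d$,*

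$$|P(u)|^2\le K\,e^{\|u\|^2/2}\;\mathbb E|P(G)|^2 .$$

To see why, take $u=0$ and form the matrix with entries $P(a_i-a_j)$ for Gaussian points $a_i$. Its diagonal entries equal $P(0)$. Its other entries are values of $P$ at Gaussian noise. If $P$ were large at $0$ and tiny on the noise, the matrix would be close to a multiple of the identity. That is impossible, because its rank is at most $K$.

After slight smoothing, a network is very close to a short sum of exponentials, and the smoothing can be absorbed into the noise. For $r\ge1$, set

$$A=r+B\sigma,\qquad L=r^2+\log m+q\log(2qA),\qquad \Lambda=m\,e^{r^2/2}\,\big(C_1\sqrt q\,AL\big)^q,\tag{3.2}$$

where $C_1$ is a sufficiently large universal constant.

**Theorem 2.** *Let $f\in\mathcal N(m,q,B)$, $x\in\mathbb R^d$ and $y\in\mathbb R$. If $\mathbb E(f(x+\sigma G)-y)^2\le1/\Lambda$, then $|f-y|\le1/2$ on $\mathcal B(x,r\sigma)$.*

**Remark 1.** For fixed $q$, the threshold cannot be improved beyond logarithms in the following cases. Take $\sigma=1$, $x=0$, $y=0$ and $B\ge r$, and let $g(t)=(1-B\|t\|)_+$ on $\mathbb R^q$.

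If $mq\le d$, subtract the Gaussian mean of $g$ and average the result over $m$ disjoint blocks of coordinates. This network exceeds $1/2$ at the origin and has loss at most $1/(mB^q)$. A single copy of $g$ centered at $re_1$ equals $1$ there and has loss at most $e^{1-r^2/2}B^{-q}$.

**Lower bounds on margin.** Uniform convergence turns Theorem 2 into a statement about finitely many perturbations. Exact interpolation is not required.

**Theorem 3.** *Let $S'$ be as in (3.1), let $\delta\in(0,1)$, and suppose*

$$N\ge C\Lambda V(1+B^2\sigma^2d)\log^6(2nN/\delta).$$

*With probability at least $1-\delta$, for all $f\in\mathcal F$ and all $i$,*

$$\frac1N\sum_{j=1}^N\big(f(x_i+\sigma G_{ij})-y_i\big)^2\le\frac1{C\Lambda}\quad\Longrightarrow\quad y_if\ge\frac12\ \text{ on }\mathcal B(x_i,r\sigma).$$

*In particular, every interpolant of $S^{\rm aug}$ in $\mathcal F$ has margin at least $r\sigma$.*

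With $r=1$ and $\sigma=\rho$, it suffices to take $N=\tilde O(Vmd(1+B\rho)^{q+2})$. The exponent of $B\rho$ is within $2$ of the lower bound in Theorem 1(a).

**Maintaining interpolation.** If the noise is too large, no network fits $S^{\rm aug}$. The next definition identifies how much noise the data can bear.

**Definition 3.** A network $f_0\in\mathcal N(m,q,B)$ is *$\gamma$-flat* on $S$ if it equals $y_i$ on each ball $\mathcal B(x_i,\gamma)$, and it has a representation whose branches are affine on each of these balls.

For a two-layer ReLU network with at most $m$ neurons, the first condition implies the second (Appendix C.4). In that case, being $\gamma$-flat means exactly that the robust loss $\sum_i\sup_{\|u\|\le\gamma}\ell(f_0(x_i+u),y_i)$ is zero. Our main theorem shows that random noise recovers nearly all of this radius.

**Theorem 4.** *Suppose $\mathcal F$ contains a network that is $\gamma$-flat on $S$. Let $\epsilon\in(0,1/2]$ and $\delta\in(0,1)$. Form $S'$ as in (3.1) with*

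$$N\ge C_{q,\epsilon}\left(\frac{Vmnd\,(1+B\gamma)^q}{\delta}\right)^{12/\epsilon},\qquad\sigma=\frac{\gamma}{\sqrt q+\sqrt{2\log(2mnN/\delta)}},$$

*where $C_{q,\epsilon}$ depends only on $q$ and $\epsilon$. Then, with probability at least $1-\delta$, an interpolant exists and*

$$\alpha_{\mathcal F}(S,S')\ge(1-\epsilon)\gamma .$$

The fraction $1-\epsilon$ comes from the factor $e^{r^2/2}$ in (3.2). It matches the Gaussian tail that limits $\sigma$.

**Example 1 (Linearly separable data).** Let $(w^*,b^*)$, with $\|w^*\|=1$, attain the maximum linear margin $\gamma^*>1/B$. Clipping $B(\langle w^*,z\rangle+b^*)$ to $[-1,1]$ gives a $(\gamma^*-1/B)$-flat network. Hence every interpolant in $\mathcal N(m,1,B)$ has margin at least $(1-\epsilon)(\gamma^*-1/B)$.

**Example 2 (Well-separated data).** Let the $x_i$ be unit vectors with $\langle x_i,x_j\rangle\le1/4$ for $i\ne j$, labeled arbitrarily. Such data need not be linearly separable. Let $\psi$ rise linearly from $0$ at $1/2$ to $1$ at $3/4$, and be constant elsewhere. Then $-1+2\sum_{y_i=1}\psi(\langle x_i,z\rangle)$ is $1/4$-flat. So for $m\ge n$ and $B\ge8n$, augmentation forces margin $(1-\epsilon)/4$ on $\mathcal N(m,1,B)$. By comparison, on balanced and sufficiently orthogonal clean data, gradient flow yields a margin of only $O(1/\sqrt n)$ relative to the norm of the points (Vardi et al., 2022).

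**Margin at test points.** Theorem 2 also makes the ordinary loss under noise an upper bound on the adversarial risk.

**Theorem 5.** *Draw $n\ge2$ examples independently from a distribution $\mathcal D$ on $\mathcal B(0,R_0)\times\{\pm1\}$, and use (3.1) with $N=1$. Let $\hat{\mathcal L}(f)$ be the mean squared loss on $S'$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$\Pr_{(x,y)\sim\mathcal D}\Big[\min_{\|u\|\le r\sigma}yf(x+u)\le0\Big]\le C\Lambda\left(\hat{\mathcal L}(f)+\frac{V(1+B^2R_0^2+B^2\sigma^2d)\log^6(2n/\delta)}{n}\right).$$

## 4 Polynomial Networks

By Theorem 1(a), ReLU networks need a norm bound, and depth is costly. Polynomial activations remove the need for a norm bound and make the cost polynomial in the degree. Since a nonconstant polynomial is never locally constant, we now use the loss $\mathbf 1\{|f(z)-y|>1/2\}$.

Let $t_k=\cos\frac{(2k-1)\pi}{4D}$ for $k\in[2D]$. Form $S'$ as in (3.1), but multiply each $G_{ij}$ by an independent, uniformly chosen $t_k$.

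**Theorem 6.** *Let $\mathcal F$ be a class of polynomials of degree at most $D$, with pseudo-dimension at most $V\ge1$. If $N\ge CD^2(V\log 2D+\log(n/\delta))$, then with probability at least $1-\delta$, every $f\in\mathcal F$ with zero loss on $S^{\rm aug}$ has margin at least $\sigma/(2D)$.*

The proof shows that an error near $x_i$ causes a large deviation at one of $2D$ prescribed points on every line through it. Along a random line, these points are distributed much like the augmentation.

**Corollary 1.** *Suppose $S$ lies in the unit ball and its two classes are at distance $\Delta>0$. There is a fully connected architecture with square activations, and an augmentation as above, both of size polynomial in $n,d,1/\Delta$ and $\log(1/\delta)$, with the following property. With probability at least $1-2\delta$, zero loss is attainable, and every choice of weights attaining it has margin $\tilde\Omega(\Delta^2/(n^4d))$.*

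## 5 Conclusion and Open Problems

Random augmentation can force worst-case robustness on neural networks, whichever interpolant the optimizer returns. For two-layer ReLU networks, it nearly matches the radius at which robust training reaches zero loss. For deeper branches, its cost is governed by the number of features that each branch reads.

Three questions remain. First, we have not determined the exact exponent between $q$ and $q+2$, and the exponent $12/\epsilon$ in Theorem 4 is not optimized. Second, our guarantees require small loss on the augmented set. We do not show that an efficient algorithm reaches it, and a narrow two-layer network may be flat only at a small radius on complicated data. Third, Theorem 1 concerns the worst minimizer. It leaves open whether gradient descent avoids such minimizers in general deep networks.

## A Mathematical Background

**(F1) Trace and rank.** Every complex square matrix satisfies $|\operatorname{tr}H|^2\le\operatorname{rank}(H)\|H\|_F^2$. This follows by bounding the trace by the sum of the singular values and applying Cauchy–Schwarz.

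**(F2) Random vectors** (see Vershynin, 2018). A standard Gaussian vector in $\mathbb R^k$ has norm above $\sqrt k+t$ with probability at most $e^{-t^2/2}$. For a uniformly random unit vector $\theta\in\mathbb R^d$, we have $\Pr(|\theta_1|\ge t)\le2e^{-dt^2/2}$ and $\Pr(|\theta_1|\le t)\le t\sqrt d$.

**(F3) Fast rates** (Srebro et al., 2010, Theorem 1, for the squared loss). Let $\mathcal H$ take values in $[-b,b]$ with $b\ge1$, and let the labels be $\pm1$. Let $\mathfrak R_N(\mathcal H)$ be its Rademacher complexity, maximized over samples of size $N$. With probability at least $1-\delta$, the population and empirical squared losses of all $h\in\mathcal H$ satisfy

$$\mathcal L(h)\le2\hat{\mathcal L}(h)+C\log^3(2N)\,\mathfrak R_N(\mathcal H)^2+Cb^2\log(2/\delta)/N .$$

**(F4) Combinatorial dimensions** (see Anthony and Bartlett, 1999; Vershynin, 2018).

- If such a class $\mathcal H$ has pseudo-dimension at most $V\ge1$, then $\mathfrak R_N(\mathcal H)\le Cb\sqrt{V/N}$.
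- For a family of sets of VC dimension $O(V)$, a sample of size $C\beta^{-1}(V\log(2/\beta)+\log(1/\delta))$ meets every member of measure at least $\beta$, with probability at least $1-\delta$.
- A model that is a polynomial of degree at most $k$ in its $p$ parameters has pseudo-dimension $O(p\log 2k)$.

**(F5) Chebyshev nodes** (Ehlich and Zeller, 1964). A real univariate polynomial $P$ of degree at most $D$ satisfies $\max_{[-1,1]}|P|\le\sqrt2\max_{k\in[2D]}|P(t_k)|$, with $t_k$ as in Section 4.

We also use Sudakov's minoration and Dudley's entropy integral (Vershynin, 2018).

## B Proofs for Section 3.1

Translate so that $x=0$, and let $z_1,\dots,z_M$ be the points of $S^{\rm aug}$. In each part we find a point $z^*\in\mathcal B(0,\rho)$ with $yf(z^*)=-1$.

### B.1 Proof of Theorem 1(a)

Let $W$ project onto the first $q$ coordinates, and put $a=\rho M^{-1/q}$. The open balls of radius $a$ around the points $Wz_j$ have total volume equal to that of one ball of radius $\rho$ in $\mathbb R^q$. They therefore cannot cover the closed ball of radius $\rho$ about the origin. Let $t$ be an uncovered point of that ball, and set

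$$z^*=W^\top t,\qquad\chi(z)=\big(1-\|Wz-t\|_1/a\big)_+ .$$

Then $\chi(z^*)=1$, $\chi(z_j)=0$ for all $j$, and $\operatorname{Lip}(\chi)\le\sqrt q/a$. Each absolute value uses two ReLU units. Take $f=f_0-2y\chi$. ∎

### B.2 Proof of Theorem 1(b)

Draw the first $k$ coordinates of $z^*$ independently and uniformly from $[-\rho/\sqrt k,\rho/\sqrt k]$, and set the others to zero. Put $a=\rho/(16\sqrt k)$ and

$$\chi(z)=\frac1k\sum_{l=1}^k\big(1-|\langle e_l,z-z^*\rangle|/a\big)_+ .$$

At a fixed $z_j$, the summands are independent, and each is nonzero with probability at most $1/16$. If $\chi(z_j)>1/2$, more than $k/2$ of them are nonzero. This has probability at most $2^k16^{-k/2}\le1/(2M)$. So some choice of $z^*$ gives $0\le\chi(z_j)\le1/2$ for all $j$.

Take $f=3f_0-4y\chi$. At points labeled $y$ we have $yf\ge1$, and at points labeled $-y$ we have $-yf\ge3$. Thus the hinge loss is zero. Finally, $yf(z^*)=3-4=-1$, and $4\chi$ has norm $4/a=64\sqrt k/\rho$. ∎

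### B.3 Proof of Theorem 1(c)

Since $L>2\log2M$, (F2) gives a unit vector $u$ with $|\langle u,z_j\rangle|\le\|z_j\|\sqrt{L/d}\le\|z_j\|/4$ for all $j$. Let $z^*=\rho u$. Every $z_j$ is at distance at least $\rho/2$ from $z^*$, since otherwise $\langle u,z_j\rangle>\rho/2>\|z_j\|/4$.

Put $a=\rho/(4\sqrt L)$ and $\omega=2\sqrt L/a$, and define

$$\psi(t)=\cos(\omega t)\,e^{-t^2/(2a^2)},\qquad w=u+G/\sqrt d,\qquad F(z)=\mathbb E\,\psi(\langle w,z-z^*\rangle).$$

Then $\psi(0)=1$, $\operatorname{Lip}(\psi)\le\omega+1/a\le12L/\rho$, and $\mathbb E\|w\|\le2$.

The variable $\langle w,z_j-z^*\rangle$ is Gaussian with mean $\mu=\langle u,z_j\rangle-\rho$ and variance $v=\|z_j-z^*\|^2/d$. Gaussian integration gives

$$|F(z_j)|\le\exp\left(-\frac{\mu^2+\omega^2a^2v}{2(a^2+v)}\right).$$

If $v\ge a^2$, this is at most $e^{-\omega^2a^2/4}=e^{-L}$. If $v<a^2$, then $\|z_j\|\le a\sqrt d+\rho$, so $|\langle u,z_j\rangle|\le\rho/2$ and $|\mu|\ge\rho/2$. The bound is then at most $e^{-\rho^2/(16a^2)}=e^{-L}$.

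Consider the random vector in $\mathbb R^{M+1}$ with coordinates $\psi(\langle w,z_j-z^*\rangle)$ and $\|w\|$. Its mean lies in the convex hull of its range. By Carathéodory's theorem, the mean is a convex combination of $M+2$ of its values. This yields $\chi_0\in\mathcal N(M+2,1,24L/\rho)$ with $\chi_0(z^*)=1$ and $\chi_0(z_j)=F(z_j)$ for all $j$.

By (F2), along some direction the projections of $z^*,z_1,\dots,z_M$ are pairwise at least $\Delta/(2M^2\sqrt d)$ apart. Piecewise linear interpolation along this direction gives one branch $\chi_1$ with $\chi_1(z^*)=0$ and $\chi_1(z_j)=F(z_j)$. Its Lipschitz constant is at most $4e^{-L}M^2\sqrt d/\Delta\le1/\rho$. Take $f=f_0-2y(\chi_0-\chi_1)$. ∎

## C Proofs for Section 3.2

### C.1 Proof of Lemma 1

Let $Q(z)=P(u+z)\,e^{-\langle u,z\rangle/2}$, so that $Q(0)=P(u)$. The Gaussian density $\varphi$ satisfies $e^{-\langle u,z\rangle}\varphi(z)=e^{\|u\|^2/2}\varphi(u+z)$. Hence

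$$\mathbb E|Q(G)|^2=e^{\|u\|^2/2}\,\mathbb E|P(G)|^2 .$$

Draw $a_1,\dots,a_T$ independently from the centered Gaussian law with covariance $I/2$, and let $H_{ij}=Q(a_i-a_j)$. The function $Q$ is a linear combination of $K$ exponentials $e^{\langle\zeta,z\rangle}$ with $\zeta\in\mathbb C^d$. Each contributes the rank-one matrix with entries $e^{\langle\zeta,a_i\rangle}e^{-\langle\zeta,a_j\rangle}$. So $\operatorname{rank}H\le K$.

The trace of $H$ is $TQ(0)$, and $a_i-a_j$ is distributed as $G$ for $i\ne j$. Taking expectations in (F1),

$$T^2|Q(0)|^2\le K\big(T|Q(0)|^2+T(T-1)\,\mathbb E|Q(G)|^2\big).$$

Divide by $T^2$ and let $T\to\infty$. ∎

### C.2 Proof of Theorem 2

Write $h(z)=f(x+\sigma z)-y=\sum_lg_l(W_lz)$, where now $\sum_l\operatorname{Lip}(g_l)\le B\sigma\le A$. Let $\|\cdot\|_2$ denote the Gaussian $L^2$ norm. For a universal constant $C_0\ge2$ chosen below, put

$$s=\frac1{8\sqrt q\,A},\qquad\lambda=\sqrt{1-s^2},\qquad T=C_0\sqrt L,\qquad\eta=AT(3T/s)^qe^{-T^2/4}.$$

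*Step 1: make the branches periodic.* Let $\tau$ be the triangle wave of period $4T$ that is the identity on $[-T,T]$. It is $1$-Lipschitz, and $|\tau(t)-t|\le2(|t|-T)_+$. Let $\tilde g_l=g_l\circ\tau$, with $\tau$ applied coordinatewise, and let $\tilde h(z)=\sum_l\tilde g_l(W_lz)$.

Since $T\ge r$, we have $\tilde h=h$ on $\mathcal B(0,r)$. Each $W_lG$ is standard Gaussian in $\mathbb R^q$, and a standard normal $\xi$ satisfies $\mathbb E(|\xi|-T)_+^2\le e^{-T^2/2}$. Therefore

$$\|h-\tilde h\|_2\le2A\sqrt q\,e^{-T^2/4}\le\eta.\tag{C.1}$$

*Step 2: smooth.* Let $h_s(z)=\mathbb E\,\tilde h(z+sG)$. Bounding each branch separately gives $|h_s-\tilde h|\le As\sqrt q=1/8$ everywhere. If $G'$ is an independent copy of $G$, then $\lambda G+sG'$ is standard Gaussian. So Jensen's inequality gives

$$\mathbb E\,h_s(\lambda G)^2\le\|\tilde h\|_2^2.\tag{C.2}$$

*Step 3: truncate.* Put $\theta=\pi/(2T)$, and let $c_{l,k}$, for $k\in\mathbb Z^q$, be the Fourier coefficient of $\tilde g_l$ at frequency $\theta k$. Integration by parts gives $|c_{l,k}|\le T\operatorname{Lip}(g_l)$ for $k\ne0$. Smoothing yields the absolutely convergent expansion

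$$h_s(z)=\sum_{l=1}^m\sum_{k\in\mathbb Z^q}c_{l,k}\,e^{-s^2\theta^2\|k\|^2/2}\,e^{\mathrm i\theta\langle k,W_lz\rangle}.$$

Let $P$ consist of the terms with $\|k\|_\infty\le T/(s\theta)$. There are at most $m(1+4T^2/(\pi s))^q\le m(2T^2/s)^q$ of them. Every omitted $k$ has $s\theta\|k\|>T$, so

$$\sup|h_s-P|\le ATe^{-T^2/4}\sum_{k\in\mathbb Z^q}e^{-s^2\theta^2\|k\|^2/4}\le ATe^{-T^2/4}\Big(1+\frac{2\sqrt\pi}{s\theta}\Big)^q\le\eta.\tag{C.3}$$

*Step 4: apply Lemma 1.* Let $\|u\|\le r$. Since $rs\le1/8$, we have $e^{r^2/(2\lambda^2)}\le2e^{r^2/2}$. Put $\Gamma^2=2m\,e^{r^2/2}(2T^2/s)^q$. Apply Lemma 1 to $z\mapsto P(\lambda z)$ at the point $u/\lambda$. With (C.1)–(C.3), this gives

$$|P(u)|\le\Gamma\big(\mathbb E|P(\lambda G)|^2\big)^{1/2}\le\Gamma(\|h\|_2+2\eta).$$

As $\Gamma\ge1$, it follows that

$$|h(u)|\le\tfrac18+\eta+|P(u)|\le\tfrac18+\Gamma\|h\|_2+3\Gamma\eta .$$

It remains to choose the constants. By the definition of $L$,

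$$\log(24\Gamma\eta)\le C(L+q\log T)-T^2/4 .$$

We have $q\le2L$ and $q\log L=q\log q+q\log(L/q)\le2L$. So the right side is at most $CL\log C_0-C_0^2L/4$, which is negative for a large universal $C_0$. Thus $3\Gamma\eta\le1/8$.

Finally, $16\Gamma^2=32m\,e^{r^2/2}(16C_0^2\sqrt qAL)^q\le\Lambda$ for $C_1=512C_0^2$. The hypothesis then gives $\Gamma\|h\|_2\le1/4$, and so $|h(u)|\le1/2$. ∎

### C.3 Proofs of Theorems 3 and 5

Both theorems use the following form of uniform convergence.

**Lemma 2.** *Let $(X,Y)$ be a random element of $\mathcal B(x_0,R_0)\times\{\pm1\}$, and let $Z=X+\sigma G$ with $G$ independent. Draw $N\ge2$ independent copies of $(Z,Y)$. With probability at least $1-\delta$, every $f\in\mathcal F$ with $\hat{\mathcal L}(f)\le1$ satisfies*

$$\mathbb E(f(Z)-Y)^2\le4\hat{\mathcal L}(f)+\frac{CV(1+B^2R_0^2+B^2\sigma^2d)\log^6(2N/\delta)}{N}.$$

*Proof.* Translate so that $x_0=0$. Put $\kappa=\log(2N/\delta)$ and $R=R_0+\sigma(\sqrt d+\sqrt{2\kappa})$. Let $\Pi$ be the projection onto $\mathcal B(0,R)$. By (F2), $\Pr(\|Z\|>R+\sigma t)\le e^{-\kappa}e^{-t^2/2}$ for $t\ge0$. Hence $\mathbb E\|Z-\Pi Z\|^2\le\sigma^2/N$, and all sample points lie in $\mathcal B(0,R)$ with probability at least $1-\delta/2$.

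On this event, $\hat{\mathcal L}(f)\le1$ implies $|f|\le2$ at some sample point. So $|f|\le b:=2+2BR$ on the ball. Let $\mathcal H$ be the set of members of $\mathcal F$ obeying this bound, restricted to the ball. We claim that

$$\mathfrak R_N(\mathcal H)\le Cb\sqrt{V/N}\,\log(2N).\tag{C.4}$$

For $q>1$, this is (F4). For $q=1$, let $\mathcal G$ consist of the functions $g(\langle w,\cdot\rangle)$ with $\|w\|=1$, $\operatorname{Lip}(g)\le1$ and $g(0)=0$. Every $f\in\mathcal H$ lies in $f(0)+B\operatorname{conv}\mathcal G$, so $\mathfrak R_N(\mathcal H)\le b/\sqrt N+B\,\mathfrak R_N(\mathcal G)$.

Fix $z_1,\dots,z_N$ in the ball. The set of vectors $N^{-1/2}(\langle w,z_j\rangle)_j$ has Gaussian width at most $R$. By Sudakov's minoration, it has a $\beta$-net of log-cardinality at most $CR^2/\beta^2$. For $\beta\le R$, the profiles $g$ have a uniform $\beta$-net on $[-R,R]$ of log-cardinality at most $CR/\beta$. Moreover,

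$$|g(\langle w,z\rangle)-g'(\langle w',z\rangle)|\le|\langle w-w',z\rangle|+\sup_{[-R,R]}|g-g'| .$$

So $\mathcal G$ has an empirical $L^2$ net of radius $2\beta$ and log-cardinality at most $CR^2/\beta^2$. Dudley's integral, truncated at $R/\sqrt N$, gives $\mathfrak R_N(\mathcal G)\le CR\log(2N)/\sqrt N$. This proves (C.4).

Apply (F3) to $(\Pi Z,Y)$ with confidence $\delta/2$. On the intersection of the two events,

$$\mathbb E(f(\Pi Z)-Y)^2\le2\hat{\mathcal L}(f)+CVb^2\kappa^5/N .$$

To finish, use $b^2\le C\kappa(1+B^2R_0^2+B^2\sigma^2d)$ and $\mathbb E(f(Z)-Y)^2\le2\mathbb E(f(\Pi Z)-Y)^2+2B^2\sigma^2/N$. ∎

*Proof of Theorem 3.* For each $i$, apply Lemma 2 with $(X,Y)=(x_i,y_i)$, $R_0=0$ and confidence $\delta/n$. If the constant in the theorem is large enough, each of the two terms in the lemma is at most $1/(2\Lambda)$. Theorem 2 then applies at $x_i$. ∎

*Proof of Theorem 5.* If $\hat{\mathcal L}(f)>1$, the bound is trivial. Otherwise, Theorem 2 shows that each pair $(x,y)$ counted on the left has $\mathbb E_G(f(x+\sigma G)-y)^2>1/\Lambda$. By Markov's inequality, the left side is at most $\Lambda\,\mathbb E(f(Z)-Y)^2$. Apply Lemma 2 with sample size $n$. ∎

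### C.4 Proof of Theorem 4

*Flatness of ReLU networks.* We first verify the claim after Definition 3. Suppose a two-layer ReLU network is constant on each $\mathcal B(x_i,\gamma)$. Merge neurons that share a hyperplane into one branch, which increases neither the width nor the norm.

If a branch is not affine on one of the balls, it has a kink along a hyperplane meeting the interior of that ball. Choose a point of this intersection that lies on no other hyperplane. The network is not differentiable there, which is a contradiction.

*An interpolant exists.* Let $f_0=\sum_lg_l(W_l\,\cdot)$ be $\gamma$-flat, and put $\kappa=\log(2mnN/\delta)$. By (F2), with probability at least $1-mnNe^{-\kappa}=1-\delta/2$, we have $\sigma\|W_lG_{ij}\|\le\gamma$ for all $l,i,j$.

Each $g_l$ agrees with an affine function $a_{il}$ on the ball of radius $\gamma$ about $W_lx_i$ in $\mathbb R^q$. The affine function $\sum_la_{il}(W_lz)$ equals $y_i$ on $\mathcal B(x_i,\gamma)$, and hence everywhere. On the event above, it agrees with $f_0$ at each $x_i+\sigma G_{ij}$. So $f_0$ interpolates $S^{\rm aug}$.

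*Every interpolant has margin.* We apply Theorem 3 with confidence $\delta/2$ and

$$r=(1-\epsilon)\gamma/\sigma=(1-\epsilon)\big(\sqrt q+\sqrt{2\kappa}\big)\ge1 .$$

For large $C_{q,\epsilon}$, we have $\kappa\ge2q/\epsilon^2$, and therefore $r\le(1-\epsilon/2)\sqrt{2\kappa}$. Thus

$$e^{r^2/2}\le e^{(1-\epsilon/2)\kappa}\le(2mn/\delta)\,N^{1-\epsilon/2}.$$

Since $\sigma\le\gamma$ and $N\ge1+B\gamma$, the quantities in (3.2) satisfy $A\le2\kappa(1+B\gamma)$ and $L\le C_q\kappa$, where $C_q$ denotes a constant depending only on $q$. The hypothesis of Theorem 3 therefore holds once

$$N^{\epsilon/2}\ge C_qVm^2nd\,\delta^{-1}(1+B\gamma)^{q+2}\kappa^{2q+6}.$$

We have $\kappa^{2q+6}\le C'_{q,\epsilon}e^{\epsilon\kappa/4}\le C'_{q,\epsilon}(2mn/\delta)N^{\epsilon/4}$ and $q+2\le3q$. So it suffices that

$$N^{\epsilon/4}\ge C''_{q,\epsilon}\big(Vmnd(1+B\gamma)^q/\delta\big)^3 ,$$

which is the assumption on $N$. A union bound over the two events completes the proof. ∎

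## D Proofs for Section 4

### D.1 Proof of Theorem 6

Fix $(x,y)\in S$. Suppose $f\in\mathcal F$ has $yf(x+u)\le0$ for some $\|u\|\le\sigma/(2D)$. Let $E_f=\{z:|f(z)-y|>1/2\}$.

For every value of $G$, the polynomial $t\mapsto f(x+u+t\sigma G)-y$ has degree at most $D$ and absolute value at least $1$ at $t=0$. By (F5), its absolute value is at least $1/\sqrt2$ at some $t_k$. So the numbers $p_k=\Pr(x+u+t_k\sigma G\in E_f)$ have sum at least $1$.

Every node satisfies $|t_k|\ge\sin\frac\pi{4D}\ge\frac1{2D}$. The likelihood ratio of $x+u+t_k\sigma G$ with respect to $x+t_k\sigma G$ therefore has second moment $e^{\|u\|^2/(t_k\sigma)^2}\le e$. By Cauchy–Schwarz, $\Pr(x+t_k\sigma G\in E_f)\ge p_k^2/e$. An augmented copy of $x$ thus lands in $E_f$ with probability at least

$$\frac1{2D}\sum_{k=1}^{2D}\frac{p_k^2}e\ge\frac1{4eD^2}.$$

Each $E_f$ is a union of a superlevel set and a sublevel set of $f$, so these sets have VC dimension $O(V)$. By (F4), with probability at least $1-\delta/n$, the $N$ copies of $x$ meet every $E_f$ of this measure. Every such $f$ then has positive loss. Take a union bound over $S$. ∎

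### D.2 Proof of Corollary 1

Put $\Delta'=\Delta/(n^2\sqrt d)$. By (F2), there is a unit vector $\theta$ along which oppositely labeled points of $S$ are at least $\Delta'$ apart. Let $\sigma=\Delta'/\sqrt{32\log(2nN/\delta)}$. With probability at least $1-\delta$, every perturbation changes $\langle\theta,x_i\rangle$ by at most $\Delta'/4$.

The labels of $S^{\rm aug}$ are then values of a $(4/\Delta')$-Lipschitz function of $\langle\theta,z\rangle\in[-2,2]$. By Jackson's theorem, a $\beta$-Lipschitz function on this interval is uniformly within $C\beta/D$ of a polynomial of degree $D$. So a polynomial in $\langle\theta,z\rangle$ of degree $D=O(1/\Delta')$ has zero loss. We take $D\ge2$ to be a power of two.

Use $\log_2D$ hidden layers of width $2(D+1)$. By the identity $4ab=(a+b)^2-(a-b)^2$, the outputs of layer $l$ can span all powers of $\langle\theta,z\rangle$ up to $2^l$. The architecture therefore contains the polynomial above.

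Every network of this architecture has degree at most $D$ in its input and less than $2D$ in its parameters. By (F4), its pseudo-dimension is polynomial in $d$ and $D$. Theorem 6 now gives margin $\sigma/(2D)=\tilde\Omega(\Delta^2/(n^4d))$ with polynomial $N$. ∎
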